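# Uniform limit laws of the logarithm for censored additive regression, up to a sharp exponential bound on the number of covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Debbarh and Viallon obtained the exact rate of strong uniform consistency of marginal integration estimators under right censoring, for a fixed number $d$ of covariates with a very smooth density. We construct an estimator for which such a law holds, uniformly in the bandwidth $h$, whenever $h\log d=o(\log n)$. We prove that no estimator obeys it uniformly over the model beyond this bound. No sparsity is assumed, and the covariate density needs no derivative. We also find the exact law for the worst sum of $k$ components, which yields confidence bands for all components at once. In fixed dimension, a weighted version has a limit constant that never exceeds that of marginal integration.

## 1. Introduction

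Let $Y\ge0$ be a lifetime, $C\ge0$ a censoring time and $\mathbf X=(X_1,\dots,X_d)$ a vector of covariates. The data are $n$ independent copies of $(Z,\delta,\mathbf X)$, where $Z=\min(Y,C)$ and $\delta=1_{\{Y\le C\}}$. For $\psi$ in a bounded class $\mathcal F$, the target is $m_\psi(\mathbf x)=E(\psi(Y)\mid\mathbf X=\mathbf x)$. We assume the additive model
$$m_\psi(\mathbf x)=\mu_\psi+\sum_{\ell=1}^d\eta_{\psi,\ell}(x_\ell),\qquad\int\eta_{\psi,\ell}\,q_\ell=0,\tag{1.1}$$
where the $q_\ell$ are given probability densities.

Debbarh and Viallon [6] estimate the components by marginal integration of a kernel estimator with inverse probability of censoring weights. Their Theorems 3.1 and 3.2 state that the maximal error, divided by
$$r_n(h)=\sqrt{2|\log h|/(nh)},$$
converges almost surely to an explicit constant. This builds on the uncensored laws of [5, 7, 9]. The rate is free of $d$, but the hypotheses are not. For components of smoothness $s$, the covariate density must have more than $sd$ derivatives. It is estimated with a bandwidth $b\to0$ such that $nb^d\to\infty$, which already forces $d=o(\log n)$.

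Maillot and Viallon [18] later obtained uniformity in the bandwidth for censored multivariate regression in fixed dimension, without additivity. For uncensored additive models of fixed dimension, Kim and Choi [13] prove a Gumbel limit under a continuously differentiable design density. In high dimension, uniform inference on one component is developed in [1, 11, 17], for uncensored data and under sparsity assumptions. Rates in $L_2$ under $\ell_q$ bounds on the components are given in [20, 23].

Here we determine how large $d$ may be in the law of the logarithm. The answer is $h\log d=o(\log n)$. We start from an elementary fact: on a cube, the oscillation (supremum minus infimum) of an additive function is the sum of those of its components. Thus $|\psi|\le1$ forces
$$\sum_{\ell=1}^d\operatorname{osc}\eta_{\psi,\ell}\le2,\tag{1.2}$$
and this bound takes the place of sparsity.

Our estimator differs from that of [6]. It applies one local smoothing step to a marginally integrated pilot, as in Linton [16]; see also [12]. The pilot uses a criterion of Dantzig selector type [4], and the two halves of the sample exchange roles as in [19]. The impossibility proof adapts a mixture argument from sparse linear regression [3].

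## 2. Hypotheses-Notations

The following objects are fixed:

- the law of $(Y,C)$ and the class $\mathcal F$;
- numbers $s\ge1/2$ and $B\ge3$, and a modulus of continuity $\varpi$ with $\varpi(t)\ge t$;
- densities $q_\ell\le B$ on $[0,1]$, and closed intervals $\mathcal C_\ell\subset[1/B,1-1/B]$ of length at least $1/B$.

The dimension $d=d_n\ge2$ and the joint law of $(Y,C,\mathbf X)$ may depend on $n$. Put $G(t)=P(C>t)$, $p=\lceil s\rceil-1$, $\mathcal D=[0,1]^d$, $\mathcal C=\prod_\ell\mathcal C_\ell$ and $q=\prod_\ell q_\ell$.

**(C.1)** $Y$ and $C$ are independent, $G$ is continuous, and $P(Y\le C\mid\mathbf X,Y)=G(Y)$.

**(C.2)** $\mathcal F$ is a pointwise measurable VC subgraph class bounded by 1. Its members vanish on $(\omega,\infty)$ for some $\omega$ with $G(\omega)>0$.

**(C.3)** For some regular conditional law of $Y$ given $\mathbf X$, (1.1) holds on $\mathcal D$ for all $\psi\in\mathcal F$, with $|\eta^{(p)}_{\psi,\ell}(x)-\eta^{(p)}_{\psi,\ell}(y)|\le B|x-y|^{s-p}$.

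Let $Q$ be the law of $\mathbf X$ given $\mathbf X\in\mathcal D$. We write $Qg=\int g\,dQ$ and $\|g\|^2=Qg^2$. The marginal and conditional densities of $Q$ are denoted by $\pi_\ell$, $\pi_{k\ell}$ and $\pi(x_\ell\mid\mathbf x_{-\ell})$. Set $\alpha_{k\ell}=\|\pi_{k\ell}/(\pi_k\pi_\ell)-1\|_\infty$.

**(C.4)** $\mathbf X$ has a positive density $f$ on $\mathcal D$, $P(\mathbf X\in\mathcal D)\ge1/B$, and $1/B\le\pi(x_\ell\mid\mathbf x_{-\ell})\le B$.

**(C.5)** (a) For every $\ell$, $\sum_{k\ne\ell}\alpha_{k\ell}\le B$. (b) If $g=\sum_kg_k(x_k)$ with square integrable, $Q$-centred $g_k$, then $\max_k\|g_k\|^2\le B\max_k|Q(gg_k)|$.

Following [14], set $Y^*_\psi=\delta\psi(Z)/G(Z)$. By (C.1-2), $\varepsilon_\psi=Y_\psi^*-m_\psi(\mathbf X)$ is bounded. Given $\mathbf X$, it has mean zero and variance
$$v_\psi=H_\psi-m_\psi^2,\qquad H_\psi(\mathbf x)=E\{\psi^2(Y)/G(Y)\mid\mathbf X=\mathbf x\}.$$
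Except in Proposition 3.1, we use the weight $w=1_{\mathcal D}$. Define
$$a_\ell(x_\ell)=\int wf\,d\mathbf x_{-\ell},\qquad b_{\psi,\ell}(x_\ell)=\int w^2v_\psi f\,d\mathbf x_{-\ell}.$$

**(C.6)** All the $a_\ell$ and $b_{\psi,\ell}$ admit $\varpi$ as a modulus of continuity on $[0,1]$.

Denote by $\mathcal P_d$ the set of laws satisfying (C.1)–(C.6).

**Remark 2.1.** In fixed dimension, (C.5) follows from (C.4), after enlarging $B$. In any dimension, (C.4-5) hold for Markov chains on $[0,1]$ whose initial and transition densities lie between two positive constants. Both facts are proved in the Appendix.

**Remark 2.2.** To recover the setting of [6], rescale to $\mathcal D$ a box slightly larger than the one used there. Both branches of its assumption (A) give the condition on $\omega$ in (C.2). Under (A)(ii), take $\omega=T_F$ and multiply $\psi$ by $1_{[0,\omega]}$. Its conditions (A)(ii)(a), (A)(ii)(c), (C.5) and (H.4) are not needed, nor is the smoothness of $q$. Our (C.3) is uniform in $\psi$, as (5.26) of [6] requires. Our (C.6) is the continuity used in Lemma 5.5 of [6], also taken uniformly in $\psi$.

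The bandwidth ranges over $\mathcal H_n=[h_n',h_n'']$. We consider the following conditions.

**(H.1)** $nh_n'/\log n\to\infty$.

**(H.2)** $n(h_n'')^{2s+1}/\log n\to0$.

**(H.3)** $h_n''\log d_n/\log n\to0$.

The first two are the variance and bias conditions of [6]. The third is automatic in fixed dimension.

We now define the estimator. Split $\{1,\dots,n\}$ into two folds, the even and the odd indices. The first two steps are carried out on each fold $I$ separately.

*Synthetic responses.* Let $R(t)=\#\{i\in I:Z_i\ge t\}$. We stop the Kaplan–Meier estimator of $G$ when the risk set becomes small:
$$\hat G(t)=\prod_{i\in I:\ Z_i\le t,\ \delta_i=0,\ R(Z_i)\ge\log n}\Big(1-\frac1{R(Z_i)}\Big),\qquad\hat Y_{\psi,i}=\frac{\delta_i\psi(Z_i)}{\hat G(Z_i)}.$$
Define $\bar Y_{\psi,i}$ likewise, with $\lceil n\psi\rceil/n$ in place of $\psi$.

*Pilot.* Put
$$\rho=n^{-s/(2s+1)}+\sqrt{(\log d)/n},\qquad J=\lceil\rho^{-1/s}\rceil.$$
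Let $\mathcal S$ be the space of piecewise polynomials of degree at most $p$ on $J$ equal bins of $[0,1]$, and let $\mathcal S_1=\{u\in\mathcal S:\int u^2\le1\}$. Let $\Theta$ be the set of additive functions with components in $\mathcal S$ that are bounded by $2p+3$ on $\mathcal D$. The pilot $\tilde m^I_\psi$ minimizes over $\Theta$ the convex criterion
$$\mathcal L(g)=\max_{k\le d}\sup_{u\in\mathcal S_1}\Big|\frac1{|I|}\sum_{i\in I:\ \mathbf X_i\in\mathcal D}\{\bar Y_{\psi,i}-g(\mathbf X_i)\}u(X_{i,k})\Big|.$$
Among the minimizers we take the one of least $L_2(\mathcal D)$ norm.

*Local step.* For $\mathbf X_i\in\mathcal D$, with $I'$ the fold not containing $i$, form the partial residual
$$V_i=\hat Y_{\psi,i}-\int\tilde m_\psi^{I'}(t,\mathbf X_{i,-\ell})\,q_\ell(t)\,dt,$$
where $t$ occupies the $\ell$-th place. Fit a polynomial of degree $p$ to the points $(X_{i,\ell},V_i)$ by least squares, using the *window* $\{i:\mathbf X_i\in\mathcal D,\ x-h<X_{i,\ell}\le x+h\}$. Its value at $x$, truncated to $[-3,3]$, is $\hat\eta_{\psi,\ell,h}(x)$. We set it to zero if the fit is not unique. Finally,
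$$\hat m_{\psi,h}(\mathbf x)=\frac12\sum_I\int\tilde m^I_\psi\,q+\sum_{\ell=1}^d\hat\eta_{\psi,\ell,h}(x_\ell).$$

Write $U(u)=(1,u,\dots,u^p)^\top1_{(-1,1]}(u)$, $\Gamma=\int UU^\top$ and $\mathbf e=(1,0,\dots,0)^\top$. The equivalent kernel is $K=\mathbf e^\top\Gamma^{-1}U$. The limit constants are
$$\tau^2_{\psi,\ell}(x)=\frac{b_{\psi,\ell}(x)}{a_\ell^2(x)}\int K^2,\qquad\sigma_{\psi,\ell}=\sup_{x\in\mathcal C_\ell}\tau_{\psi,\ell}(x).\tag{2.1}$$

Almost sure statements need a single probability space. We call the design *nested* when three conditions hold:

- stage $n$ uses the first $n$ terms and the first $d_n$ covariates of one i.i.d. sequence $(Y_i,C_i,X_{i,1},X_{i,2},\dots)$;
- $d_n$ is nondecreasing;
- the event $\{\mathbf X\in\mathcal D\}$ does not depend on $n$.

A fixed law in fixed dimension is a special case.

## 3. Main results

Throughout, the law at stage $n$ belongs to $\mathcal P_{d_n}$, and $\pm$ stands for either sign. Set
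$$D_{n,\ell}=\sup_{h\in\mathcal H_n}\sup_{\psi\in\mathcal F}\Big|\frac1{r_n(h)}\sup_{x\in\mathcal C_\ell}\pm\{\hat\eta_{\psi,\ell,h}(x)-\eta_{\psi,\ell}(x)\}-\sigma_{\psi,\ell}\Big|.$$

**Theorem 3.1.** *Under (H.1-2-3), $\max_{\ell\le d_n}ED_{n,\ell}\to0$, uniformly over $\mathcal P_{d_n}$. If the design is nested, then $D_{n,\ell}\to0$ almost surely for each fixed $\ell$.*

Each $\psi$ thus has its own exact constant, simultaneously over $\mathcal F$. Taking the supremum over $\psi$ gives a law of the form found in [6]. The bandwidth may be chosen in $\mathcal H_n$ from the data in any way.

**Theorem 3.2.** *Under (H.1-2-3),*
$$\frac1{d_n}\sup_{h\in\mathcal H_n}\sup_{\psi\in\mathcal F}\Big|\frac1{r_n(h)}\sup_{\mathbf x\in\mathcal C}\pm\{\hat m_{\psi,h}(\mathbf x)-m_\psi(\mathbf x)\}-\sum_{\ell=1}^{d_n}\sigma_{\psi,\ell}\Big|\longrightarrow0$$
*in mean, and almost surely for a fixed law in fixed dimension.*

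In fixed dimension, the limit for the supremum over $\mathcal F$ is therefore $\sup_\psi\sum_\ell\sigma_{\psi,\ell}$. In [6] the sum and the supremum appear in the other order. That can give a larger value, since the same $\psi$ enters every component.

The next result concerns the worst group of $k$ components, for which the logarithm changes.

**Theorem 3.3.** *Let $h=h_n$ satisfy (H.1-2), let $1\le k=k_n\le d$, and put $\lambda=\log\{d/(kh)\}$. Assume that $\lambda=o(nh)$, that $h\log d=o(\lambda)$, and that all the $\tau_{\psi,\ell}$ are bounded below by a positive constant. Then, in mean,*
$$\frac1k\sqrt{\frac{nh}{2\lambda}}\ \max_{|S|=k}\ \sup_{\psi\in\mathcal F}\ \sup_{\mathbf x\in\mathcal C}\ \pm\sum_{\ell\in S}\frac{\hat\eta_{\psi,\ell,h}(x_\ell)-\eta_{\psi,\ell}(x_\ell)}{\tau_{\psi,\ell}(x_\ell)}\longrightarrow1.$$

For $k\le\sqrt d$, the two growth conditions reduce to $\log d=o(nh)$.

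Condition (H.3) cannot be weakened in Theorem 3.1, whatever the estimator.

**Theorem 3.4.** *Let $h=h_n$ satisfy (H.1-2), and let $\psi_0\in\mathcal F$ have $\operatorname{Var}\psi_0(Y)>0$. Let $\bar\eta_n$ be any estimators, possibly based on the uncensored data.*

*(i) If $\limsup h\log d/\log n>0$, then*
$$r_n(h)^{-1}\sup_{x\in\mathcal C_1}\{\bar\eta_n(x)-\eta_{\psi_0,1}(x)\}-\sigma_{\psi_0,1}$$
*does not tend to zero in probability uniformly over $\mathcal P_{d_n}$.*

*(ii) If $h\log d/\log n\to\infty$, then $r_n(h)^{-1}\sup_{\mathcal C_1}|\bar\eta_n-\eta_{\psi_0,1}|$ is not even bounded in probability uniformly over $\mathcal P_{d_n}$.*

For example, take $s=2$ and $h=n^{-1/5}$. The law for one component is attainable if and only if $\log d=o(n^{1/5}\log n)$. The law for the worst component holds when $\log d=o(n^{4/5})$.

In Section 5 we first prove Theorem 3.1 as if $G$ and the other components were known. Two approximation lemmas then remove this knowledge.

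### 3.1. Extensions

In fixed dimension the local fit can be weighted, which permits a direct comparison with [6]. Partition $\mathcal D$ into cubes of side $1/\lceil\log n\rceil$. On each fold, let $\hat f$ be the histogram, and let $\hat v_\psi$ be the empirical variance of the $\hat Y_{\psi,i}$ within each cube. Give observation $i$ a weight $\hat w(\mathbf X_i)$ computed from the other fold, with $1/0=0$. Write $q_{-\ell}=\prod_{k\ne\ell}q_k$.

**Proposition 3.1.** *Consider a fixed law satisfying (C.1)–(C.4), with $f$ continuous and $\{v_\psi\}$ equicontinuous on $\mathcal D$. Under (H.1-2), $D_{n,\ell}\to0$ almost surely in each of the following cases.*

*(i) $\hat w=q_{-\ell}/\hat f$, with $\tau^2_{\psi,\ell}=\int K^2\cdot\int v_\psi q_{-\ell}^2f^{-1}d\mathbf x_{-\ell}$.*

*(ii) $\mathcal F=\{\psi\}$, $v_\psi>0$ on $\mathcal D$ and $\hat w=1/\hat v_\psi$, with $\tau^2_{\psi,\ell}=\int K^2\big/\int fv_\psi^{-1}d\mathbf x_{-\ell}$.*

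The integrals in $\mathbf x_{-\ell}$ run over $[0,1]^{d-1}$. Inverse variance weighting is classical; see [8] for the additive model.

The variance function of the estimator of [6] is the last expression below. This follows from (5.14)–(5.15) there; the square on $q_{-\ell}$ is missing from its (2.9). Scale its kernel $K_\ell$ of order $s$ to have support in $[-1,1]$. Then
$$\frac{\int K^2}{\int fv_\psi^{-1}d\mathbf x_{-\ell}}\le\int K^2\int\frac{v_\psi q_{-\ell}^2}f\,d\mathbf x_{-\ell}\le\int K_\ell^2\int\frac{H_\psi q_{-\ell}^2}f\,d\mathbf x_{-\ell}.$$
The first inequality is Cauchy–Schwarz. The second holds because $K$ is the $L_2[-1,1]$ projection of $K_\ell$ on the polynomials of degree at most $p$, and $v_\psi=H_\psi-m_\psi^2$. It is strict unless $m_\psi(x_\ell,\cdot)q_{-\ell}$ vanishes almost everywhere.

## 4. Application

Theorem 3.3 gives asymptotic 100% bands, in the sense of [7], for all components together. With sums over the window at $x$, put
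$$\hat a=\frac1{2nh}\sum1,\qquad\hat b=\frac1{2nh}\sum\{V_i-\hat\eta_{\psi,\ell,h}(x)\}^2,\qquad L_{\psi,\ell}(x)=\Big\{\frac{2\log(d/h)}{nh}\,\frac{\hat b}{\hat a^2}\int K^2\Big\}^{1/2}.$$

**Corollary 4.1.** *Assume the hypotheses of Theorem 3.3 with $k=1$, and let $0<\epsilon<1$. With probability tending to one,*
$$|\hat\eta_{\psi,\ell,h}(x)-\eta_{\psi,\ell}(x)|\le(1+\epsilon)L_{\psi,\ell}(x)\quad\text{for all }\ell\le d,\ \psi\in\mathcal F,\ x\in\mathcal C_\ell.$$
*With $1-\epsilon$ in place of $1+\epsilon$, the probability tends to zero.*

## 5. Proofs

The constants in $\lesssim$ and $O(\cdot)$, and the terms $o(\cdot)$, are deterministic. They are uniform in the law and in $\ell,\psi,x,h$. By (H.1-2), $1/n\le h\le n^{-c}$ on $\mathcal H_n$ for some $c>0$ and large $n$. Hence $|\log h|\asymp\log n$.

Cover $\mathcal H_n$ by $O(\log^2n)$ *cells* $[h_0,(1+1/\log n)h_0]\cap\mathcal H_n$, with $h_0\in\mathcal H_n$. Fix a cell, an index $\ell$, and a number $\lambda$ with $|\log h_0|\le\lambda=o(nh_0)$. Put $r=\sqrt{2\lambda/(nh_0)}$. For Theorem 3.1 we take $\lambda=|\log h_0|$, so that $r_n(h)/r\to1$ on the cell. An event is *typical* if its complement has probability $O(n^{-3}e^{-\lambda})$.

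A class of functions is *regular* if it is uniformly bounded and its $L_2$ covering numbers are polynomial, uniformly over all probability measures, with constants independent of $n$. Subclasses, sums and products of regular classes are regular. So are $\mathcal F$ and the translates and dilates of the coordinates of $U$ [22, Section 2.6].

By Jensen's inequality, Markov kernels preserve regularity. Hence $\{m_\psi\}$, $\{\int m_\psi q_\ell\,dx_\ell\}$ and $\{\varepsilon_\psi\}$ are regular. Suprema reduce to countable ones in the usual way, by (C.2).

**Lemma 5.1.** *Let $\mathcal G$ be a regular class, each member of which vanishes outside some slab $\{\mathbf X\in\mathcal D,\ |X_\ell-x|\le2h_0\}$. Let $I\subset\{1,\dots,n\}$ satisfy $|I|\sup_{\mathcal G}Eg^2\le nh_0\nu^2$. For fixed $A>0$, with probability $1-O(h_0^{-1}e^{-A\lambda})$,*
$$\frac1{nh_0}\sup_{g\in\mathcal G}\Big|\sum_{i\in I}\{g(Z_i,\delta_i,\mathbf X_i)-Eg\}\Big|\le(\nu\sqrt A+o(1))\,r.$$
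*In particular, on a typical event the left side is $O(r)$ if $\nu=O(1)$, and $o(r)$ if $\nu=o(1)$. This holds simultaneously for $n^{O(1)}$ such classes.*

*Proof.* Split $\mathcal G$ into $O(1/h_0)$ subclasses, each supported by one set of probability $O(h_0)$. By Inequality A.1, the supremum of the sum over a subclass has mean $O(\sqrt{nh_0})$. Inequality A.2 with $t=A\lambda$ bounds it by
$$\nu\sqrt{2A\lambda nh_0}+O\big(\sqrt{nh_0}+\sqrt\lambda\,(nh_0)^{1/4}+\lambda\big).$$
The last term is $o(nh_0r)$. A union bound gives the first claim. For the others, take $A$ large and use $\lambda\gtrsim\log n$. ∎

### 5.1. Proof of Theorem 3.1

#### 5.1.1. The case where $G$ and the other components are known

The leading term of the error is
$$W_{\psi,h}(x)=\frac1{nh\,a_\ell(x)}\sum_{i=1}^nw(\mathbf X_i)\,\varepsilon_{\psi,i}\,K\Big(\frac{X_{i,\ell}-x}h\Big).$$
By (C.4) and (C.6), the $\tau_{\psi,\ell}$ are bounded and equicontinuous, and
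$$nh\operatorname{Var}W_{\psi,h}(x)=a_\ell^{-2}(x)\int K^2(u)\,b_{\psi,\ell}(x+hu)\,du=\tau_{\psi,\ell}^2(x)+o(1).\tag{5.1}$$
Define $D^W_{n,\ell}$ like $D_{n,\ell}$, with $W$ in place of $\hat\eta-\eta$.

**Proposition 5.1.** *Assume (H.1-2). For each $\epsilon>0$ there is $c>0$ such that $P(D^W_{n,\ell}>\epsilon)=O(n^{-c})$. If the design is nested, $D^W_{n,\ell}\to0$ almost surely.*

**Upper bound part**

**Lemma 5.2.** *On a typical event, $\sup|W_{\psi,h}(x)|=O(r)$, the supremum being over $\psi$, $x\in\mathcal C_\ell$ and $h$ in the cell. For fixed $\epsilon>0$, with probability $1-O(h_0^{-1}e^{-(1+\epsilon)\lambda})$, all such $\psi,x,h$ satisfy*
$$|W_{\psi,h}(x)|\le(1+\epsilon)(\tau_{\psi,\ell}(x)+\epsilon)\,r.$$

*Proof.* The functions $w\varepsilon_\psi K((X_\ell-x)/h)/\{a_\ell(x)(\tau_{\psi,\ell}(x)+\epsilon)\}$ form a regular class. By (5.1), their second moments are at most $h_0$ for large $n$. Apply Lemma 5.1 with $\nu=1$, taking $A=1+\epsilon$ for the second claim. ∎

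**Lower bound part**

**Lemma 5.3.** *Let $\lambda=|\log h_0|$ and $0<\epsilon<1$. With probability $1-O(n^{-3})$,*
$$\sup_{x\in\mathcal C_\ell}\pm W_{\psi,h}(x)\ge(1-\epsilon)(\sigma_{\psi,\ell}-2\epsilon)\,r$$
*for all $h$ in the cell and all $\psi$ with $\sigma_{\psi,\ell}\ge3\epsilon$.*

*Proof.* Take a grid $(x_j)$ of $\mathcal C_\ell$ with spacing $2h_0$. Its windows for the bandwidth $h_0$ are disjoint. By Bernstein's inequality and (H.1), with probability $1-O(n^{-3})$, each contains $1+o(1)$ times its expected number of observations. Condition on an allocation of the observations to the windows that has this property.

For a given $\psi$, the $W_{\psi,h_0}(x_j)$ are then independent. Each is a sum of independent centred terms of size $O(1/(nh_0))$, with total variance $(\tau^2_{\psi,\ell}(x_j)+o(1))/(nh_0)$.

Suppose $\sigma_{\psi,\ell}\ge2\epsilon$. By equicontinuity, at least $c_\epsilon/h_0$ grid points satisfy $\tau_{\psi,\ell}(x_j)\ge\sigma_{\psi,\ell}-\epsilon$, for some $c_\epsilon>0$. At each of them, Inequality A.3 shows that $\pm W_{\psi,h_0}(x_j)$ exceeds $(1-\epsilon)(\sigma_{\psi,\ell}-\epsilon)r$ with conditional probability at least
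$$\exp\{-(1-\epsilon)^2(1+o(1))\lambda\}\ge h_0^{1-\epsilon}.$$
The conditional probability that none does is at most $\exp(-c_\epsilon h_0^{-\epsilon})$. This permits a union bound over an $h_0$-net of $\mathcal F$ in $L_2(P_Y)$, which has $n^{O(1)}$ elements.

Now let $\psi$ be arbitrary, and let $\psi'$ be its nearest net element. We have
$$E(\varepsilon_\psi-\varepsilon_{\psi'})^2\lesssim h_0^2,\qquad\int\{K(uh_0/h)-K(u)\}^2du=o(1).$$
So $nh_0\operatorname{Var}\{W_{\psi,h}(x)-W_{\psi',h_0}(x)\}=o(1)$. Lemma 5.1 makes these differences uniformly $o(r)$ on a typical event. By (5.1), also $\sigma_{\psi,\ell}-\sigma_{\psi',\ell}=o(1)$. The lemma follows. ∎

*Proof of Proposition 5.1.* The first claim follows from Lemmas 5.2 and 5.3 and a union bound over the cells. Functions with $\sigma_{\psi,\ell}<3\epsilon$ need only Lemma 5.2.

For the second, let $n_j=\lfloor e^{\sqrt j}\rfloor$, and let $\bar n$ be the largest $n_j\le n$. Then $\bar n/n\to1$. At stage $\bar n$, enlarge the bandwidth range to the convex hull of the $\mathcal H_n$ in its block. Conditions (H.1-2) still hold. Since $\sum_jn_j^{-c}<\infty$, we get $D^W_{\bar n,\ell}\to0$ almost surely for this enlarged range.

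We compare the two stages, marking them by superscripts. The difference
$$\varepsilon_\psi^{(\bar n)}-\varepsilon_\psi^{(n)}=m_\psi^{(n)}-m_\psi^{(\bar n)}$$
tends to zero in $L_2$ by martingale convergence. The convergence is uniform in $\psi$, because $\mathcal F$ is totally bounded in $L_2(P_Y)$. By orthogonality,
$$\{b^{(\bar n)}_{\psi,\ell}(x)-b^{(n)}_{\psi,\ell}(x)\}\,dx=E\big[w\,(\varepsilon_\psi^{(\bar n)}-\varepsilon_\psi^{(n)})^2;\ X_\ell\in dx\big].$$
These densities are nonnegative and equicontinuous, and their integrals tend to zero. They therefore tend to zero uniformly, and so does $\sigma^{(\bar n)}_{\psi,\ell}-\sigma^{(n)}_{\psi,\ell}$.

Finally, $W^{(n)}-(\bar n/n)W^{(\bar n)}$ is the sum of two terms. One runs over $\bar n<i\le n$. The other runs over $i\le\bar n$ and involves $\varepsilon^{(n)}_\psi-\varepsilon_\psi^{(\bar n)}$. Lemma 5.1 applies to both with $\nu=o(1)$. The exceptional probability, summed over the cells, is $O(n^{-3}\log^2n)$, and the Borel–Cantelli lemma concludes. ∎

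#### 5.1.2. Two approximation lemmas

For $i$ in a fold $I$, put $\kappa_i=\delta_i1_{\{Z_i\le\omega\}}|1/\hat G(Z_i)-1/G(Z_i)|$. Then $|\hat Y_{\psi,i}-Y^*_{\psi,i}|\le\kappa_i$ for all $\psi$.

**Lemma 5.4.** *Assume (H.1-2). With probability $1-O(n^{-3})$, we have $\max_i\kappa_i\lesssim1$ and $\sum_i\kappa_i^2\lesssim\log^2n$. On the same event,*
$$\frac1{nh}\sum_{i\in S}\kappa_i=o(r_n(h))$$
*uniformly over $h\in\mathcal H_n$ and over sets $S\subset I$ with $|S|\lesssim nh$.*

*Proof.* Let $\Lambda=-\log G$ and $N(t)=\#\{i\in I:Z_i\le t,\ \delta_i=0\}$. By (C.1), $N$ has the continuous compensator $\int R\,d\Lambda$ [10, Chapter 1]. For integers $\log n\le j\le n$, consider the martingale
$$M_j(t)=\int_0^{t\wedge\omega}1_{\{R\ge j\}}\,\frac{dN-R\,d\Lambda}R.$$
Its jumps are at most $1/j$, and $\langle M_j\rangle_\infty=\int_0^\omega1_{\{R\ge j\}}R^{-1}d\Lambda$.

Let $T$ be the right endpoint of the law of $Z$, and let $t_n=\inf\{t:P(Z>t)\le1/\log n\}$. Then $t_n\uparrow T$. By continuity, $\gamma_n=\Lambda(\omega\wedge T)-\Lambda(\omega\wedge t_n)\to0$.

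With probability $1-O(n^{-3})$ we have $R(t_n)\gtrsim n/\log n$, and then $\langle M_j\rangle_\infty\le\gamma_n/j+O(\log n/n)$. By Inequality A.4, with probability $1-O(n^{-3})$ and for all $j$,
$$\sup_t|M_j(t)|\lesssim\theta_j:=\sqrt{\frac{\gamma_n\log n}j}+\frac{\log n}j+\frac{\log n}{\sqrt n}.$$

Let $Z_i\le\omega$ and $j=R(Z_i)\ge\log n$. Censored times are almost surely untied, and $0\le-\log(1-u)-u\le u^2$ on $[0,1/2]$. Therefore
$$|\log\hat G(Z_i)-\log G(Z_i)|\le|M_j(Z_i)|+\sum_{m\ge j}m^{-2}\lesssim\theta_j\lesssim1.$$
If instead $R(Z_i)<\log n$, then $-\log\hat G(Z_i)\le\Lambda(\omega)+\sup|M_{\lceil\log n\rceil}|+1\lesssim1$. In both cases $\kappa_i\lesssim\min(1,\theta_{R(Z_i)})$.

At most $j$ indices have $R(Z_i)\le j$. Summation gives the first two bounds, as well as
$$\frac1{nh}\sum_{i\in S}\kappa_i\lesssim\sqrt{\frac{\gamma_n\log n}{nh}}+\frac{\log n}{nh}\log\frac{nh}{\log n}+\frac{\log n}{\sqrt n}=o(r_n(h)).\qquad∎$$

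For the pilot of a fold, write $\Delta=\tilde m^I_\psi-m_\psi$ and $\Delta_{-\ell}=\int\Delta\,q_\ell\,dx_\ell$. Both are bounded by $2p+4$.

**Lemma 5.5.** *Assume $\rho\le1$. With probability $1-O(n^{-3})$, for all $\psi$ and $\ell$,*
$$|Q(\Delta_{-\ell}\mid X_\ell)|\lesssim\rho,\qquad Q(\Delta_{-\ell}^2\mid X_\ell)\lesssim\rho,\qquad\Big|\int\Delta\,q\Big|+Q(|\Delta_{-\ell}|\mid X_\ell)\lesssim d\rho.$$

*Proof.* By the definition of $J$, and since $s\ge1/2$,
$$J+\log(dn)\lesssim n\rho^2,\qquad\sqrt J\,\rho\lesssim1.\tag{5.2}$$
Expanding in Legendre polynomials shows that, on each bin, every $u\in\mathcal S$ satisfies
$$u^2\le(p+1)^2J\int_{\rm bin}u^2.\tag{5.3}$$
Let $P_I$ be the empirical measure of the fold, and let $\chi=1_{\{\mathbf X\in\mathcal D\}}$.

*Empirical errors.* Fix $j,k\le d$, $u\in\mathcal S_1$, and $u'\in\mathcal S$ with $\|u'\|_\infty\le1$. Take $t=An\rho^2$. With probability $1-O(e^{-t})$,
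$$|(P_I-P)\chi u'(X_j)u(X_k)|+\sup_\psi|(P_I-P)\chi Y^*_\psi u(X_k)|\lesssim\sqrt{t/n}+\sqrt J\,t/n\lesssim\rho.\tag{5.4}$$
Here Bernstein's inequality handles the first term, and Inequalities A.1 and A.2 handle the second.

The two unit balls have $1/4$-nets of size at most $9^{(p+1)J}$. The supremum of a bilinear form is at most twice its maximum over these nets. By (5.2), for $A$ large, (5.4) thus holds for all $j,k,u,u'$ with probability $1-O(n^{-3})$.

Every $g\in\Theta$ can be written as $Qg+\sum_jg_j$ with $Q$-centred $g_j\in\mathcal S$. Moreover $\sum_j\|g_j\|_\infty\le\operatorname{osc}g\lesssim1$. Hence (5.4) remains true with $g(\mathbf X)$ in place of $u'(X_j)$, with no factor $d$.

Taking $u'=1$ and $u=\sqrt J\,1_{\rm bin}$ in (5.4) shows that all bin frequencies are $O(1/J)$. By (5.3), $P_I\chi u^2(X_k)\lesssim1$ on $\mathcal S_1$. Also $|\bar Y_{\psi,i}-Y^*_{\psi,i}|\le\kappa_i+O(1/n)$. By Cauchy–Schwarz and Lemma 5.4, replacing $\bar Y$ by $Y^*$ in $\mathcal L$ costs $O(\log n/\sqrt n)=O(\rho)$. Therefore, uniformly in $g\in\Theta$ and $\psi$,
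$$\mathcal L(g)=P(\mathbf X\in\mathcal D)\max_k\sup_{u\in\mathcal S_1}|Q\{(m_\psi-g)u(X_k)\}|+O(\rho).\tag{5.5}$$

*Approximation.* Let $\Pi$ be the $L_2[0,1]$ projection on $\mathcal S$. By (5.3), its norm for $\|\cdot\|_\infty$ is at most $p+1$. Put
$$g^*=Qm_\psi+\sum_k(\Pi\eta_{\psi,k}-Q\Pi\eta_{\psi,k}).$$
By (1.2), $|g^*|\le1+2(p+1)$, so $g^*\in\Theta$. By (C.3), $g^*-m_\psi$ is a sum of centred components, each of supremum norm $O(J^{-s})=O(\rho)$.

For centred $g_j$ and $j\ne k$, the definition of $\alpha_{jk}$ gives
$$|Q(g_j(X_j)\mid X_k)|\le\alpha_{jk}\|g_j\|.\tag{5.6}$$
Thus (C.5a) yields $|Q(g^*-m_\psi\mid X_k)|\lesssim\rho$. By (5.5), $\mathcal L(\tilde m^I_\psi)\le\mathcal L(g^*)\lesssim\rho$.

*Inversion.* Put $g=\tilde m^I_\psi-g^*$. By (5.5), $|Q\{g\,u(X_k)\}|\lesssim\rho\|u(X_k)\|$ for all $k$ and all $u\in\mathcal S$. Taking $u=1$ gives $|Qg|\lesssim\rho$. Taking for $u$ the $k$-th centred component $g_k$ of $g$, and using (C.5b), gives $\max_k\|g_k\|\lesssim\rho$.

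Consequently $\Delta=Q\Delta+\sum_k\Delta_k$, with centred $\Delta_k$ such that
$$|Q\Delta|+\max_k\|\Delta_k\|\lesssim\rho,\qquad\sum_k\|\Delta_k\|\le\operatorname{osc}\Delta\lesssim1.$$
We have
$$\Delta_{-\ell}=Q\Delta+\int\Delta_\ell\,q_\ell+\sum_{k\ne\ell}\Delta_k,$$
and the first two terms are $O(\rho)$. The first claim follows from (5.6) and (C.5a).

The same two facts give $Q\Delta_{-\ell}^2\lesssim\rho^2+\sum_k\|\Delta_k\|^2\lesssim\rho$. The triangle inequality gives $Q|\Delta_{-\ell}|+|\int\Delta q|\lesssim d\rho$. Finally, by (C.4), the law of $\mathbf X_{-\ell}$ given $X_\ell$ has density at most $B^2$ with respect to its marginal law under $Q$. This proves the remaining claims. ∎

#### 5.1.3. The general case

Let $\Omega_n$ be the event on which Lemmas 5.4 and 5.5 hold for both folds. It does not depend on $\ell$ or on the cell, and $P(\Omega_n^c)=O(n^{-3})$.

**Proposition 5.2.** *Assume (H.1-2) and $h_0\log d=o(\lambda)$. On the intersection of $\Omega_n$ with a typical event,*
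$$\hat\eta_{\psi,\ell,h}(x)-\eta_{\psi,\ell}(x)=W_{\psi,h}(x)+o(r),$$
*uniformly in $\psi$, in $x\in\mathcal C_\ell$ and in $h$ in the cell.*

*Proof.* We have $r\to0$ and $h^s=o(r)$. Also
$$\rho^2/r^2\le\{(nh_0^{2s+1})^{1/(2s+1)}+h_0\log d\}/\lambda\to0.$$

Write $U_i=U((X_{i,\ell}-x)/h)$ and $w_i=w(\mathbf X_i)$. By Lemma 5.1 and (C.6), on a typical event every window has $O(nh)$ points and
$$\hat\Gamma=\frac1{nh}\sum_iw_iU_iU_i^\top=a_\ell(x)\Gamma+o(1).$$
Before truncation, the estimator equals $\mathbf e^\top\hat\Gamma^{-1}(nh)^{-1}\sum_iw_iU_iV_i$. Here
$$V_i=\eta_{\psi,\ell}(X_{i,\ell})+\varepsilon_{\psi,i}+(\hat Y_{\psi,i}-Y^*_{\psi,i})-\Delta_{-\ell}(\mathbf X_{i,-\ell}),\tag{5.7}$$
where $\Delta$ comes from the fold not containing $i$.

The first term contributes $\eta_{\psi,\ell}(x)+O(h^s)$, because the fit reproduces polynomials of degree $p$. For the second, Lemma 5.1 gives $(nh)^{-1}\sum_iw_iU_i\varepsilon_{\psi,i}=O(r)$, so it contributes $W_{\psi,h}(x)+o(r)$. The third contributes $o(r)$ by Lemma 5.4.

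For the fourth, take the sum over one fold $I$. Condition on the other fold $I'$, on the event that Lemma 5.5 holds for it.

The pilot $\tilde m_\psi^{I'}$ depends on $\psi$ only through the numbers $\lceil n\psi(Z_i)\rceil$, $i\in I'$. These are determined by the trace of the subgraph of $\psi$ on the $O(n^2)$ points $(Z_i,j/n)$, $|j|\le n$. By Sauer's lemma, $\mathcal F$ splits into $n^{O(1)}$ subclasses on each of which the pilot is one fixed bounded function.

On each subclass, the coordinates of $wU((X_\ell-x)/h)\Delta_{-\ell}$ form a regular class. By Lemma 5.5, their means and second moments are $O(h\rho)$. Lemma 5.1 with $\nu^2=O(\rho)$ bounds the contribution by $O(\rho)+o(r)=o(r)$.

Since $|\eta_{\psi,\ell}|\le2$ and the total error is $O(r)$, the truncation is inactive. ∎

Take $\lambda=|\log h_0|$ in each cell. By (H.3), Proposition 5.2 applies. Outside an event of probability $O(n^{-3}\log^2n)$, it gives $|D_{n,\ell}-D^W_{n,\ell}|=o(1)$, and Lemma 5.2 gives $D_{n,\ell}\lesssim1$. The truncation ensures $D_{n,\ell}\lesssim\sqrt n$ everywhere. Theorem 3.1 now follows from Proposition 5.1 and the Borel–Cantelli lemma. ∎

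### 5.2. Proof of Theorem 3.2

The supremum of an additive function over a box is the sum of the suprema of its components. The quantity in the theorem is therefore at most
$$\frac1d\sum_\ell D_{n,\ell}+\sup_{h,\psi,I}\frac{|\int\Delta\,q|}{d\,r_n(h)}.$$
By Lemma 5.5, the last term is $O(\rho/r_n(h_n''))=o(1)$ on $\Omega_n$. It is $O(\sqrt n)$ everywhere. Theorem 3.1 handles the first term. ∎

### 5.3. Proofs of Theorem 3.3 and Corollary 4.1

Take $h_0=h$ and $\lambda=\log\{d/(kh)\}$. The statistic is always $O(\sqrt n)$, so events of probability $O(n^{-3})$ may be ignored.

**Upper bound part.** Put $M_\ell=r^{-1}\sup_{\psi,x}|\hat\eta_{\psi,\ell,h}-\eta_{\psi,\ell}|/\tau_{\psi,\ell}$. The statistic is at most
$$1+\epsilon+k^{-1}\sum_{\ell\le d}(M_\ell-1-\epsilon)_+.$$
By Lemma 5.2 and Proposition 5.2, for some $\epsilon'>0$,
$$E\{(M_\ell-1-\epsilon)_+;\ \Omega_n\}\lesssim h^{-1}e^{-(1+\epsilon')\lambda}+n^{-5/2}e^{-\lambda}=o(k/d).$$
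So the excess of the statistic over 1 tends to zero in mean.

**Lower bound part.** Fix $\psi$, and form $k$ disjoint groups of $\lfloor d/k\rfloor$ coordinates. Within one group, consider the variables $\pm\sqrt{nh}\,W_{\psi,h}(x)/\tau_{\psi,\ell}(x)$, where $\ell$ runs over the group and $x$ over a grid of $\mathcal C_\ell$ with spacing $2h$. Call them $\xi_1,\dots,\xi_N$, so that $N\asymp e^\lambda$, and let $\xi^*$ be their maximum.

Each $\xi_j$ is a sum of $n$ i.i.d. centred terms of size $O((nh)^{-1/2})$, with total variance $1+o(1)$. The covariances vanish within a coordinate. Between coordinates they are $O(h)$, because $\pi_{k\ell}\le B^2$. Bernstein's inequality, a union bound and integration of the tail give
$$E(\xi^*/\sqrt{2\lambda}-1)_+\to0.\tag{5.8}$$

Let $y=(1-\epsilon)\sqrt{2\lambda}$. Inequality A.3 gives
$$\Sigma:=\sum_jP(\xi_j>y)\ge Ne^{-y^2/2-o(\lambda)}\to\infty.$$
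For $j\ne j'$, Bernstein's inequality for $\xi_j+\xi_{j'}$ gives $P(\xi_j>y,\ \xi_{j'}>y)\le e^{-y^2+o(\lambda)}$. By the second moment method,
$$P(\xi^*>y)\ge\frac{\Sigma^2}{\Sigma+N^2e^{-y^2+o(\lambda)}}\ge e^{-o(\lambda)}.$$

On the other hand, Inequality A.2 and (5.8) give $P(\xi^*>E\xi^*+\epsilon\sqrt{2\lambda})\le e^{-\epsilon^2\lambda/2}$ for large $n$. These two bounds force $E\xi^*\ge(1-2\epsilon)\sqrt{2\lambda}$. Together with (5.8), this shows that $\xi^*/\sqrt{2\lambda}\to1$ in mean, uniformly over the groups.

A group has at most $e^\lambda$ coordinates. With probability $1-O(n^{-3})$, Proposition 5.2 therefore holds for all of them. Choose for $S$ the maximizing coordinate of each group, and average over the groups. This proves Theorem 3.3. ∎

For the corollary, it suffices to show that $\hat a-a_\ell(x)$ and $\hat b-b_{\psi,\ell}(x)$ tend to zero uniformly, in probability. Since $de^{-\lambda}\le1$, the typical events hold for all $\ell$ at once. Lemma 5.1 and (C.6) handle $\hat a$ and the window sum $(2nh)^{-1}\sum\varepsilon_{\psi,i}^2$.

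By (5.7), $V_i-\hat\eta_{\psi,\ell,h}(x)-\varepsilon_{\psi,i}$ is a sum of three terms, each with vanishing mean square over the window:

- $\eta_{\psi,\ell}(X_{i,\ell})-\hat\eta_{\psi,\ell,h}(x)$, by Proposition 5.2 and the equicontinuity implied by (1.2) and (C.3);
- $\hat Y_{\psi,i}-Y^*_{\psi,i}$, by Lemma 5.4;
- $-\Delta_{-\ell}(\mathbf X_{i,-\ell})$, by the conditional argument of Proposition 5.2 applied to $\Delta_{-\ell}^2$. ∎

### 5.4. Proof of Theorem 3.4

Write $r=r_n(h)$. Passing to a subsequence, assume $\log d\gtrsim\log n/h\asymp nr^2$. Put
$$k=\big\lceil\max\{\sqrt{2n/\log d},\ r^{-1/2}\}\big\rceil,\qquad\beta=1/(48k).$$
Then $k\to\infty$, $e^{n/k^2}\le\sqrt d$, $k^2/\sqrt d\to0$ and $\beta\gtrsim r$. In case (ii), $\beta/r\to\infty$.

*Construction.* Under $P_0$, let $\mathbf X$ be uniform on $\mathcal D$ and independent of $(Y,C)$. Then $P_0\in\mathcal P_d$, and all components vanish. Denote by $\sigma_0$ the corresponding value of $\sigma_{\psi_0,1}$.

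Put $\vartheta(y)=\{\psi_0(y)-E\psi_0(Y)\}/2$. Let $\zeta$ be one of the four functions $\pm\cos2\pi x_1$, $\pm\sin2\pi x_1$. For $S\subset\{2,\dots,d\}$ with $|S|=k$, define
$$T_S=\frac1k\sum_{j\in S}(2x_j-1),\qquad f_S=1+\frac{\zeta T_S}4,\qquad g_S=\frac{T_S}4-\beta\zeta.$$
Let $P_S$ have density $L_S=f_S\{1+\vartheta(y)g_S\}$ with respect to $P_0$.

Since $E_0T_S^2=1/(3k)$, we have $\int f_Sg_S\,d\mathbf x_{-1}=0$. Thus $P_S$ leaves the law of $(Y,C)$ unchanged, makes $C$ independent of $(Y,\mathbf X)$, and gives $\mathbf X$ the density $f_S$. For every $\psi$,
$$m_\psi=E\psi(Y)+E_0(\psi\vartheta)\,g_S,\qquad H_\psi=E_0(\psi^2/G)+E_0(\vartheta\psi^2/G)\,g_S.$$

We check that $P_S\in\mathcal P_d$ for large $n$.

- The components have Hölder constants $O(1/k)$, which gives (C.3).
- The conditional densities lie in $[3/5,5/3]$, which gives (C.4).
- The marginals are uniform. The only nonzero dependence coefficients are $\alpha_{1j}\le1/(4k)$ for $j\in S$. This gives (C.5a). Applying (5.6) at the component of largest norm gives (C.5b).
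- We have $a_\ell=1$, and $v_\psi$ is a quadratic in $g_S$ with bounded coefficients. Also $\int|T_S|\,d\mathbf x_{-\ell}=O(k^{-1/2})$. So $b_{\psi,\ell}$ differs from its value under $P_0$ by $O(k^{-1/2})$, and its derivative is $O(k^{-1/2})$. This gives (C.6), and shows that $\sigma_{\psi_0,1}=\sigma_0+o(1)$.

Under $P_S$ the target is
$$\eta^\zeta=-\tfrac12\beta\operatorname{Var}\psi_0(Y)\,\Big(\zeta-\int\zeta q_1\Big),$$
which does not depend on $S$.

*The mixtures are close to $P_0^{\otimes n}$.* Expanding the product gives
$$L_S-1=\frac{\zeta+\vartheta(1-\beta\zeta^2)}4\,T_S+\frac{\vartheta\zeta}{16}\,(T_S^2-E_0T_S^2).$$
The two coefficients are bounded by $1/2$ and $1/16$. Under $P_0$ they are independent of $\mathbf X_{-1}$.

Let $j=|S\cap S'|$. Then $E_0T_ST_{S'}=j/(3k^2)$ and $0\le\operatorname{Cov}_0(T_S^2,T_{S'}^2)\le3j^2/k^4$. The cross terms vanish by symmetry. Hence $1\le E_0L_SL_{S'}\le1+j/k^2$.

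Draw $S$ by choosing one index uniformly from each of $k$ disjoint blocks of size $\lfloor(d-1)/k\rfloor$. Let $\bar P_\zeta$ be the resulting mixture of the $P_S^{\otimes n}$. For an independent copy $S'$ of $S$, the variable $|S\cap S'|$ is binomial. Therefore
$$1+\chi^2(\bar P_\zeta,P_0^{\otimes n})\le Ee^{n|S\cap S'|/k^2}\le\exp\Big\{\frac{k\,e^{n/k^2}}{\lfloor(d-1)/k\rfloor}\Big\}\to1.$$
So $\bar P_\zeta-P_0^{\otimes n}\to0$ in total variation.

*Conclusion.* Suppose the convergence in (i) held uniformly. Under $P_0^{\otimes n}$ we would then have, in probability,
$$r^{-1}\sup_{\mathcal C_1}\bar\eta_n\to\sigma_0,\qquad r^{-1}\sup_{\mathcal C_1}(\bar\eta_n-\eta^\zeta)\to\sigma_0\quad\text{for all four }\zeta.$$
But for every $x$,
$$\max_\zeta\Big\{\zeta(x)-\int\zeta q_1\Big\}\ge\frac1{\sqrt2}\Big(1-\Big|\int e^{2\pi it}q_1(t)\,dt\Big|\Big)>0.$$
Hence $\max_\zeta\sup(\bar\eta_n-\eta^\zeta)\ge\sup\bar\eta_n+c\beta$ for some $c>0$. This contradicts $\beta\gtrsim r$.

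In case (ii), the targets under $P_0^{\otimes n}$ and $\bar P_\zeta$ are at a distance of order $\beta$, and $\beta/r\to\infty$. No estimator can be within $O_P(r)$ of the target under both. ∎

### 5.5. Proof of Proposition 3.1

Take $w=1_{\mathcal D}\,q_{-\ell}/f$ or $w=1_{\mathcal D}/v_\psi$. Then (2.1) gives the stated constants. The weight is bounded, $\inf a_\ell>0$, and (C.6) holds for some modulus. Section 5.1.1 uses nothing else about $w$, and Section 5.1.2 does not involve it.

Each cube of the partition has probability at least of order $(\log n)^{-d}$. Hoeffding's inequality, uniform continuity and Lemma 5.4 give $\|\hat w-w\|_\infty=o(1)$ with probability $1-O(n^{-3})$.

Three points change in the proof of Proposition 5.2. Replacing $w$ by $\hat w$ alters $\hat\Gamma$ by $o(1)$. Given the other fold, the extra terms $(\hat w-w)U_i\varepsilon_{\psi,i}$ are centred, and Lemma 5.1 with $\nu=o(1)$ bounds their contribution by $o(r)$. Finally, the mean of the fourth term is now controlled by $Q(|\Delta_{-\ell}|\mid X_\ell)\lesssim d\rho=o(r)$. The rest of the proof is unchanged. ∎

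## Appendix

In the first two inequalities, $O_1,\dots,O_N$ are i.i.d.

**Inequality A.1** ([22, Theorem 2.14.1]). If $\mathcal G$ is regular and $F$ is a fixed square integrable function, then
$$E\sup_{g\in\mathcal G}\Big|\sum_{i\le N}\{(Fg)(O_i)-E(Fg)\}\Big|\lesssim\sqrt{N\,EF^2}.$$

**Inequality A.2** (Bousquet [2]). Let $S=\sup_g\sum_{i\le N}g(O_i)$, over a countable class of centred functions bounded by $b$ with variances at most $\sigma^2$. For $t>0$,
$$P\big\{S>ES+\sqrt{2t(N\sigma^2+2b\,ES)}+bt/3\big\}\le e^{-t}.$$

**Inequality A.3** (Kolmogorov; [15, Lemma 8.1]). Let $S$ be a sum of independent centred variables bounded by $b$, with $\operatorname{Var}S=\sigma^2$. For each $\gamma>0$,
$$P(S>y\sigma)\ge e^{-(1+\gamma)y^2/2},$$
provided $y$ is large enough and $yb/\sigma$ is small enough, in terms of $\gamma$ only.

**Inequality A.4** ([21, Lemma 2.1]). Let $M$ be a locally square integrable martingale with $M(0)=0$ and jumps bounded by $b$. For $y,v>0$,
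$$P\{\sup_t|M(t)|>y,\ \langle M\rangle_\infty\le v\}\le2\exp\{-y^2/(2v+2by)\}.$$

*Proof of Remark 2.1.* Under (C.4) we have $\alpha_{k\ell}\le B^2$ and $\operatorname{Var}_Q(g_k\mid\mathbf X_{-k})\ge B^{-2}\|g_k\|^2$. Hence
$$B^{-2}\max_k\|g_k\|^2\le Qg^2\le d\max_kQ(gg_k),$$
which settles the case of fixed dimension.

Now consider a Markov chain with densities in $[c,1/c]$, $c<1$. Its conditional densities lie in $[c^3,c^{-3}]$, and Doeblin's argument gives $\alpha_{jk}\lesssim(1-c)^{|j-k|}$. Given the even coordinates the odd ones are independent, and conversely. The conditional variance bound above then yields $Qg^2\ge c'\sum_k\|g_k\|^2$, with $c'>0$ free of $d$.

To obtain (C.5b), we localize as in the IMS formula of spectral theory. Let $\ell$ maximize $\|g_k\|$, and put $\theta_k=(1-|k-\ell|/L)_+$. Then
$$\sum_k\theta_k^2Q(gg_k)=Q\Big(\sum_k\theta_kg_k\Big)^2+\frac12\sum_{j,k}(\theta_j-\theta_k)^2Q(g_jg_k)\ge\{c'-O(1/L)\}\|g_\ell\|^2,$$
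by (5.6) and the bound $\sum_j(\theta_{j+m}-\theta_j)^2\le4m^2/L$. Since $\sum_k\theta_k^2\le2L$, a large fixed integer $L$ gives (C.5b). ∎
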